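# Polynomial-Time Learning of Individual Optimal Policies from Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline reinforcement learning for $N$ individuals who fall into $K$ unknown groups. Each group has its own finite Markov decision process, and each individual contributes one trajectory of length $T$ under its own unknown behavior policy. Existing guarantees concern a local solution constructed from the true groups, or require well-separated groups. We give a polynomial-time algorithm with average regret $\widetilde O\big(K\sqrt{C/T+CD/(NT)}\big)$, where $C$ measures how well each individual covers its optimal policy and $D$ is the number of parameters of one model. It needs no separation, minimum group size or initialization. For fixed $K$, discount factor and mixing rate, the bound is minimax optimal up to logarithms. Under an overlap condition, the same algorithm lets individuals borrow coverage from their groups. Without that condition, borrowing coverage is NP-hard, even when the data identify the groups exactly.

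## 1 Introduction

A mobile health study records many individuals, each for too short a time to learn a treatment policy from that record alone. Pooling is the natural remedy. However, individuals respond differently, were treated differently, and carry no label saying who resembles whom.

Miao, Shahbaba and Qu (2025) formalize this problem with $K$ latent groups of Markov decision processes (MDPs), individual behavior policies and partial coverage. They combine pessimism with a multi-centroid penalty and prove that some local maximizer has the regret rate of an oracle who knows the groups. Their proof locates this maximizer in a neighborhood defined by the true groups, and they do not claim that their numerical updates reach it. This leaves open whether any efficient procedure can learn individual policies at a parametric rate from such data.

Other work proceeds by recovering the groups. Chen, Song and Jordan (2024) use a fusion penalty, and Hu et al. (2022) alternate clustering with change-point detection. The closest polynomial-time result is that of Kausik, Tan and Tewari (2023). They assume one behavior policy per group, and that any two groups differ at a single state–action pair that both visit often. Their required trajectory length is cubic in the inverse of that visitation probability. Lee et al. (2026) obtain near-optimal clustering of separated ergodic chains, and Liu et al. (2025) cluster linear bandits whose users explore every direction. With known labels, pessimism under partial coverage is well understood (Rashidinejad et al., 2021; Uehara and Sun, 2022), including coverage shared among agents (Woo et al., 2024).

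In this paper we answer the question for finite MDPs, without recovering the groups. Suppose each individual's behavior covers its own optimal policy with coefficient $C$. For fixed discount factor and mixing rate, our polynomial-time algorithm has average regret
$$
\widetilde O\left(\sqrt{CK\min\{C,K\}\left(\frac1T+\frac{D}{NT}\right)}\right).
$$
For fixed $K$, no learner can improve this by more than logarithms, whatever its running time. Once $N\ge D$, the trajectory length needed for a given accuracy is only polylogarithmic in the number of states. A typical individual may then never visit the same state twice.

Miao et al. assume only that each group covers its optimal policy collectively. Our algorithm also succeeds under this weaker assumption if individuals from different groups disagree, on average, where their data overlap. Some such condition is needed. We construct populations with three groups and constant within-group coverage on which exhaustive search has zero regret, while every polynomial-time learner has constant regret unless $\mathsf{NP}=\mathsf{RP}$.

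A natural approach is to relax the groups to a max-norm constraint (Srebro and Shraibman, 2005), as in partial matrix completion (Hazan et al., 2023) and low-rank offline learning (Xi, Yu and Chen, 2023). Under arbitrary sampling, the standard bounds give squared error of order the inverse square root of the sample size (Foygel and Srebro, 2011). This leads to regret $T^{-1/4}$.

Two constructions remove that loss. First, every entrywise function of a matrix with $K$ distinct rows has at most $K$ distinct rows, so we can constrain all Fourier features of the model at once. Sign tests of the kind used by Devroye and Lugosi (2001) then become semidefinite constraints, which gives the exponent $1/2$. Second, a sequential rule imitates the overlap weights of Li, Morgan and Zaslavsky (2018) without estimating any behavior distribution. This improves the coverage factor from $C$ to $\sqrt C$.

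Section 2 sets up the model and Section 3 describes the method. Section 4 states the guarantees and the two lower bounds. Section 5 treats computation, and Section 6 discusses what remains open.

## 2 Preliminaries

### 2.1 Notations

Let $[N]=\{1,\dots,N\}$. The symbol $\lesssim$ hides only universal constants. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the trace norm, and $\mathbf e_j$ for a basis vector. For complex matrices, $\langle M,F\rangle=\sum M_{iz}F_{iz}$, so that $|\langle M,F\rangle|\le\|M\|\|F\|_*$. If $F_{iz}=u_i^\top h_z$, then $\|F\|_*^2\le\sum_i\|u_i\|^2\sum_z\|h_z\|^2$.

### 2.2 Frameworks

The state and action spaces $\mathcal S,\mathcal A$ are finite. Write $x=(s,a)$ and $X=|\mathcal S||\mathcal A|$. The discount factor $\gamma\in[0,1)$, the initial law $\nu$ and an integer $2\le K\le N$ are known. An unknown map $g:[N]\to[K]$ defines groups $\mathcal G_k=g^{-1}(k)$ of sizes $n_k$, which may be zero.

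**Assumption 1.** Individual $i$ acts in an MDP with transition kernel $P^{g(i)}$ and mean reward $r^{g(i)}$, and rewards lie in $[0,1]$. We observe $(S^i_t,A^i_t,R^i_t,S^i_{t+1})_{0\le t<T}$, generated by an unknown stationary behavior policy that may depend on $i$.

For each $x$ we are given a list of $b$ states containing all its possible successors. One may always take $b=|\mathcal S|$. An *outcome* $y$ at $x$ is a listed state or one of two symbols $\top,\bot$. There are
$$D=(b+2)X$$
pairs $z=(x,y)$. We encode a transition with reward $R$ and next state $S_+$ by the probability vector
$$O=\gamma\,\mathbf e_{S_+}+(1-\gamma)R\,\mathbf e_\top+(1-\gamma)(1-R)\,\mathbf e_\bot .$$
Let $p_{ix}=(p_{ixy})_y$ be its conditional mean given $x$ for individual $i$. The $N\times D$ matrix $(p_{iz})$ has at most $K$ distinct rows.

The value of a policy is $J^i(\pi^i)=(1-\gamma)\mathbb E^{\pi^i}\sum_t\gamma^tR^i_t$ with $S_0^i\sim\nu$. The population value is $J=N^{-1}\sum_iJ^i$, and the regret is its shortfall from the maximum. Let $d^i_{\pi^i}$ be the discounted visitation probability of $\pi^i$.

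Given a nonnegative array $\hat p_i$, call $\omega\ge0$ a *flow* for $\hat p_i$ if
$$\sum_a\omega(s,a)\le\nu(s)+\sum_x\omega(x)\hat p_{ixs}\quad\text{for all }s,\qquad\sum_x\omega(x)\le\frac1{1-\gamma}.\tag{1}$$
Its policy is $\pi_\omega(a\mid s)\propto\omega(s,a)$, chosen arbitrarily where $\omega(s,\cdot)=0$. The inequality allows a flow to abandon mass. We use the following form of the simulation lemma.

**Lemma 1.** (a) Every flow satisfies
$$J^i(\pi_\omega)\ge\sum_x\omega(x)\Big\{\hat p_{ix\top}-\sum_y(\hat p_{ixy}-p_{ixy})_+\Big\}.$$
(b) For every stationary policy $\pi$ there is a flow $\omega\le d^i_\pi/(1-\gamma)$ with
$$J^i(\pi)\le\sum_x\omega(x)\{\hat p_{ix\top}+\|\hat p_{ix}-p_{ix}\|_1\}.$$

## 3 Methods

### 3.1 A Convex Latent Variable Model

Let $L=2NTD$ and $\mathcal V=\{0,1/L,\dots,(L-1)/L\}$. Let $\mathcal L$ be the set of odd integers $l$ with $|l|<L$, and put $\phi_l(v)=\exp(\pi\sqrt{-1}\,lv)$.

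A *candidate* $q$ assigns to each entry $(i,z)$ a probability distribution $q_{iz}$ on $\mathcal V$, with mean $\bar q_{iz}$. Its Fourier features are the matrices
$$\Phi_l(q)_{iz}=\mathbb E_{v\sim q_{iz}}\phi_l(-v).$$
Let $\mathcal K$ be the set of candidates satisfying three conditions.

- **(K1)** $\sum_y\bar q_{ixy}\le1$ for all $i,x$.
- **(K2)** For each $l\in\mathcal L$ there are complex vectors with $\Phi_l(q)_{iz}=u_i^\top h_z$, $\|u_i\|\le1$ and $\|h_z\|^2\le K$.
- **(K3)** There is a symmetric $Z\in[0,1]^{N\times N}$ with unit diagonal such that $KZ\succeq\mathbf 1\mathbf 1^\top$ and $\sum_v\min\{q_{iz}(v),q_{jz}(v)\}\ge Z_{ij}$ for all $i,j,z$.

Condition (K2) is a max-norm bound, and the $u_i$ act as individual latent variables. Condition (K3) adapts the vector coloring relaxation of Karger, Motwani and Sudan (1998). It is used only for borrowing coverage.

Let $\lfloor u\rfloor_L$ be the largest grid point not exceeding $u$. Set $v^*_{iz}=\lfloor p_{iz}\rfloor_L$, and let $q^*_{iz}$ be the point mass at $v^*_{iz}$. Then $q^*\in\mathcal K$, with $u_i=\mathbf e_{g(i)}$ and $Z_{ij}=1\{g(i)=g(j)\}$.

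### 3.2 Sequential Overlap Weights

Fix $\delta\in(0,1)$. With the mixing constants $\beta_0,\zeta$ of Assumption 2 below, put
$$\iota=\lceil6\log(\beta_0NTD/\delta)\rceil,\qquad\tau=\lceil\iota/\zeta\rceil,\qquad n=\lfloor T/(2\tau)\rfloor .$$
If $n<4\iota$, our regret bounds are trivial and we return arbitrary policies. Assume from now on that $n\ge4\iota$.

For each individual, keep the transitions at times $0,\tau,\dots,(2n-1)\tau$. Deal them in order into $n$ batches with independent Poisson(1) sizes, and declare failure if they run out.

A *trial* $t$ consists of an individual $i$, one of its batches, and a pair $x$. We write $t\in(i,x)$. Set $I_t=1$ if $x$ occurs in the batch, and let $O_t$ be the outcome vector of its first occurrence. Otherwise set $I_t=0$ and $O_t=0$. Fix any order on the $nNX$ trials.

An action that one group rarely takes may be routine for another group, whose observations then add noise to our tests. We therefore subsample the data at each level in
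$$\Theta=\{2^j\theta_0:j=0,1,\dots\}\cap(0,1],\qquad\theta_0=4\iota/(nX).$$

Fix $\theta\in\Theta$ and let $\eta=\sqrt{\iota/\{n\theta(N+X)\}}\le1/2$. For $t\in(i,x)$, define $H_t=\mathbf e_i\mathbf e_x^\top+\mathbf e_x\mathbf e_i^\top$ on $\mathbb R^{N+X}$ and the block-diagonal matrix $M_t=\operatorname{diag}(\eta H_t,H_t^2/2)$. Starting from $Y_0=0$, set
$$
w^\theta_t=1\{\operatorname{tr}(e^{Y_{t-1}}M_t)\le0\},\qquad
\xi_t=w^\theta_tI_t-\theta(1-w^\theta_t),\qquad
Y_t=Y_{t-1}+\xi_tM_t-\xi_t^2M_t^2.\tag{2}
$$
Each weight is chosen before its trial is revealed.

For a known sampling probability $\mu$, the overlap weight $w=\theta/(\theta+\mu)$ solves $w\mu=\theta(1-w)$. Short trajectories do not allow us to estimate $\mu$, so rule (2) enforces this equation approximately in operator norm. It uses matrix multiplicative weights (Arora and Kale, 2016) with the second-order correction of Cesa-Bianchi, Mansour and Stoltz (2007).

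We add one more level, written $\theta=\circ$, with $w^\circ_t\equiv1$.

### 3.3 Pessimistic Policy Learning

For $z=(x,y)$ define the residual matrices and normalizers
$$\Psi^\theta_l(q)_{iz}=\sum_{t\in(i,x)}w^\theta_tI_t\,\mathbb E_{v\sim q_{iz}}\big[\phi_l(-v)\{O_t(y)-v\}\big],$$
$$\hat V^\theta_z=\sum_i\sum_{t\in(i,x)}w^\theta_tO_t(y),\qquad W_\theta=\operatorname{diag}\big(\iota(\hat V^\theta_z+r_\theta)\big)^{-1/2}.$$
Here $r_\circ=n$ and $r_\theta=n\theta X$ for $\theta\in\Theta$, so $r_\theta\ge4\iota$ at every level. The uncertainty set is
$$\Omega=\big\{q\in\mathcal K:\ \|\Psi^\theta_l(q)W_\theta\|\le6\ \text{ for all }l\in\mathcal L,\ \theta\in\Theta\cup\{\circ\}\big\}.\tag{3}$$
This is a calibration requirement in the spirit of Kakade and Foster (2008). The residuals must resemble noise even after multiplication by a function of the prediction.

Choose any $\hat q\in\Omega$ and let $\hat p_{iz}$ be the mean of $\hat q_{iz}$. Define
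$$\operatorname{pen}_q(i,x)=\sum_y\mathbb E_{v\sim q_{ixy}}|v-\hat p_{ixy}|,$$
which is linear in $q$. We maximize the concave function
$$\underline J(\omega)=\min_{q\in\Omega}\frac1N\sum_{i,x}\omega_i(x)\{\hat p_{ix\top}-\operatorname{pen}_q(i,x)\}\tag{4}$$
over flows $\omega_i$ for $\hat p_i$, and return $\hat\pi^i=\pi_{\hat\omega_i}$. Penalizing rewards by model error follows Yu et al. (2020). Here the penalty is chosen jointly for the population, because individual entries need not have useful confidence intervals.

## 4 Theory

We first show that $\Omega$ contains the truth and only accurate candidates. We then derive the regret bound and study within-group coverage. The proofs are in the Supplementary Material.

### 4.1 Assumptions

The dependence condition is that of Miao et al. (2025).

**Assumption 2.** The trajectories are independent. Each process of transition tuples is stationary and $\beta$-mixing with $\beta(j)\le\beta_0e^{-\zeta j}$, for known $\beta_0\ge1$ and $\zeta\in(0,1]$.

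Let $\bar d^i$ be the stationary law of $(S^i_t,A^i_t)$.

**Definition 1.** A *comparator* $\pi$ assigns a stationary policy to each nonempty group. Let $d^k$ be its discounted visitation probability in group $k$. With $0/0=0$, its individual and within-group coverage coefficients are
$$C_{\rm ind}(\pi)=\max_{i,x}\frac{d^{g(i)}(x)}{\bar d^i(x)},\qquad C_{\rm grp}(\pi)=\max_{k,x}\frac{d^k(x)}{n_k^{-1}\sum_{i\in\mathcal G_k}\bar d^i(x)}.$$

The optimal policies form a comparator $\pi_*$. The algorithm uses neither coefficient. Our rates are expressed through
$$\alpha=\sqrt{\frac{\iota^5}{\zeta}\left(\frac1T+\frac D{NT}\right)}.$$

### 4.2 Feasibility and Regret Bounds

Define the error of a candidate by $\operatorname{err}_q(i,x)=\sum_y\mathbb E_{v\sim q_{ixy}}|v-p_{ixy}|$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $n\ge4\iota$. With probability at least $1-\delta$, the batching does not fail and the following statements hold.

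(a) $\|\Psi^\theta_l(q^*)W_\theta\|\le5$ for all $l,\theta$. In particular, $q^*\in\Omega$.

(b) Every $q\in\Omega$ satisfies $N^{-1}\sum_{i,x}\bar d^i(x)\operatorname{err}_q(i,x)\lesssim\sqrt K\,\alpha$.

(c) Every $q\in\Omega$ and every comparator $\pi$ satisfy $N^{-1}\sum_{i,x}d^{g(i)}(x)\operatorname{err}_q(i,x)\lesssim K\sqrt{C_{\rm ind}(\pi)}\,\alpha$.

Part (b) holds for arbitrary behavior distributions. A change of measure in (b) costs a factor $C_{\rm ind}$, which the overlap weights reduce to its square root in (c). Pessimism turns these estimates into our main result.

**Theorem 2.** Suppose Assumptions 1 and 2 hold. Algorithm 1 runs in time polynomial in $N,T,D$ and $1/(1-\gamma)$. With probability at least $1-\delta$, simultaneously for all comparators $\pi$,
$$J(\pi)-J(\hat\pi)\lesssim\frac{\sqrt{CK\min\{C,K\}}}{1-\gamma}\,\alpha,\qquad C=C_{\rm ind}(\pi).$$

The groups may be arbitrarily close or small, and $K$ need only bound their number. Behavior may depend on the group and may differ within it. A standard hypercube argument shows that the rate is sharp.

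**Theorem 3.** Let $2\le K\le N$, $C\ge2$ and $D=12\cdot2^h$ for an integer $h\ge1$. For every $T$, every $\gamma$ and every learner, there is a population satisfying Assumptions 1 and 2 with $\zeta=1$, $\beta_0=e^h$ and $C_{\rm ind}(\pi_*)\le C$ on which
$$\mathbb E\{J(\pi_*)-J(\hat\pi)\}\gtrsim\min\left\{1,\sqrt{C\left(\frac1T+\frac{KD}{NT}\right)}\right\}.$$

Thus, for fixed $K,\gamma,\zeta$, Theorem 2 is minimax optimal in $C,N,T,D$ up to logarithms. The second term of the lower bound holds even with known labels. For bounded $C$, Theorem 2 matches that term in its dependence on $K$ as well.

### 4.3 Borrowing Coverage within Groups

Within-group coverage alone cannot suffice. Suppose two groups prefer different actions in a single state. Let half of each group play its optimal action, and let the other half play a third action on which the groups agree. Then $C_{\rm grp}=2$, but the latter individuals cannot be told apart. The next result gives a condition under which the unchanged algorithm does borrow coverage.

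**Theorem 4.** Suppose Assumptions 1 and 2 hold, all $K$ groups are nonempty, and
$$\sum_x\min\{\bar d^i(x),\bar d^j(x)\}\,\|p_{ix}-p_{jx}\|_1\ge\Delta>0\quad\text{whenever }g(i)\ne g(j).\tag{5}$$
Let $\rho=\max_kn_k/\min_kn_k$. With probability at least $1-\delta$, simultaneously for all comparators $\pi$,
$$J(\pi)-J(\hat\pi)\lesssim\frac{\rho K^{3/2}C_{\rm grp}(\pi)}{(1-\gamma)\Delta}\,\alpha .$$

Here an individual may never have taken its optimal actions. The disagreement in (5) may be spread over many rare pairs, and $\Delta$ need not be known. When $N\le D$, the bound has the oracle order $\sqrt{D/(NT)}$ in $N,T,D$, up to logarithms.

One might hope to replace (5) by the requirement that the data identify the groups. The last theorem rules this out for efficient learners.

**Theorem 5.** Fix an integer $c\ge3$. There is a family of populations satisfying Assumptions 1 and 2 with
$$K=3,\quad\gamma=\tfrac12,\quad\beta_0=e,\quad\zeta=1,\quad T=N^c,\quad D\lesssim N^4,\quad\min_kn_k\ge N/5,\quad C_{\rm grp}(\pi_*)\le12,$$
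for which both of the following hold.

(a) An exponential-time learner recovers the groups and has zero regret with probability at least $0.99$.

(b) Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time learner has regret at most $1/30$ with probability at least $2/3$ on every member of the family.

Under within-group coverage, there is therefore a computational barrier between the existence of a solution with oracle regret and an algorithm that finds one.

## 5 Computation

**Algorithm 1 (Calibrated pessimism).**

*Input:* the trajectories, the successor lists, and $K,\gamma,\nu,\beta_0,\zeta,\delta$.

1. Form the trials of Section 3.2.
2. Compute the weights (2) for every $\theta\in\Theta$.
3. Find $\hat q\in\Omega$.
4. Maximize (4) to accuracy $1/(NT)$ and return the policies of the resulting flows.

If $n<4\iota$ or a step fails, return arbitrary policies.

Step 2 takes polynomially many matrix exponentials. It suffices to compute each trace to accuracy $1/(nNX)$, as Lemma 3 shows.

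Condition (K2) says that $\Phi_l(q)$ is the off-diagonal block of a positive semidefinite matrix whose two diagonal blocks have diagonal entries at most $1$ and $K$. Both $\Phi_l$ and $\Psi^\theta_l$ are linear in $q$. Hence $\Omega$ is the projection of a bounded convex set with a semidefinite description of polynomial size.

On the event of Theorem 1, this set contains a ball of inverse-polynomial radius in its affine hull. To see this, give every entry the distribution $(1-1/D)\delta_0+(1/D)\operatorname{Unif}(\mathcal V)$ and take $Z=(I+\mathbf 1\mathbf 1^\top)/2$. Each $\Phi_l$ is then constant. It has a rank-one Gram matrix with diagonal bounds $2/3$ and $3/2$, to which we add $I/4$. This point satisfies (K1)–(K3) with inverse-polynomial slack, and its residual norms are at most $n\sqrt{ND}$. Mixing it into $q^*$ with weight $1/(2n\sqrt{ND})$ gives slack in every constraint, by Theorem 1(a).

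The ellipsoid method therefore performs Step 3 and solves the inner problem of (4) to inverse-polynomial accuracy (Grötschel, Lovász and Schrijver, 1988). An approximate inner minimizer gives an approximate supergradient of $\underline J$. The supergradients and the flow polytope are polynomially bounded, so projected supergradient ascent completes Step 4 in polynomial time.

## 6 Discussion

Under individual coverage and for fixed $K$, the minimax rate can be attained in polynomial time without finding the groups. Under within-group coverage, efficient learning is possible given (5) and NP-hard in general.

The results have several limits. They concern finite MDPs, whereas Miao et al. allow general function classes. Optimality in $D$ is shown on sparse transition structures. For dense ones, $D\asymp|\mathcal S|^2|\mathcal A|$, and we do not claim that this dependence on $|\mathcal S|$ is necessary. The dependence on $K$ and $1-\gamma$ is not settled, and Theorem 4 retains a $T^{-1/2}$ term when $N\gg D$. Finally, the semidefinite programs are large, and practical use would require a faster implementation.

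---

# Supplementary Material

## S.1 Proofs of Theoretical Results

### S.1.1 Concentration bounds

We construct the event on which Theorems 1, 2 and 4 hold. Lemmas 2–4 are proved in Section S.2.

Put $\alpha_0=\sqrt{\iota(N+D)/(Nn)}$. If $n<4\iota$, then $\zeta T\le16\iota^2$, so $\alpha\gtrsim1$ and the regret bounds are trivial. Otherwise $n\ge\zeta T/(8\iota)$, and hence $\iota^{3/2}\alpha_0\lesssim\alpha$.

*Independence.* Berbee's (1979) lemma couples a sequence to an independent sequence with the same marginals, each term differing with probability at most its $\beta$-coefficient with the past. Thus the retained transitions equal independent draws from the individual stationary laws, except with probability $NT\beta_0e^{-\iota}$. Each Poisson total exceeds $2n$ with probability at most $e^{-n/3}\le e^{-\iota}$.

We may therefore analyze batches filled from infinite independent sequences, and exclude these two failures at the end. By Poisson splitting the trials are then independent. For $t\in(i,x)$,
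$$\Pr(I_t=1)=\mu_{ix}:=1-e^{-\bar d^i(x)}\ge\bar d^i(x)/2,\qquad\mathbb E(O_t\mid I_t=1)=p_{ix}.$$

*Counts.* Define
$$B^\theta_{ix}=\sum_{t\in(i,x)}w^\theta_tI_t,\qquad\bar B^\theta_{ix}=\mu_{ix}\sum_{t\in(i,x)}w^\theta_t .$$
The row sums of $B^\circ$ are at most $2n$. For $\theta\in\Theta$, Lemma 3 bounds the row and column sums of $B^\theta$. Apply Lemma 4(a) to each row, each $z$ and each column. At every level,
$$\sum_x\bar B^\theta_{ix}\le9r_\theta,\qquad\sum_i\bar B^\theta_{ix}p_{iz}\le2\hat V^\theta_z+2\iota,\tag{S1}$$
and for $\theta\in\Theta$ also $\sum_i\bar B^\theta_{ix}\le7n\theta(N+X)$.

*Noise matrices.* With $\kappa_l$ from Lemma 2, define
$$(\Xi^\theta_l)_{iz}=\phi_l(-v^*_{iz})\sum_{t\in(i,x)}w^\theta_tI_t\{O_t(y)-p_{iz}\},\qquad l\in\mathcal L,$$
$$(\Gamma_l)_{iz}=\kappa_l(p_{iz})\,p_{iz}\,(B^\circ_{ix}-n\mu_{ix}),\qquad l\in\mathcal L\cup\{0\}.$$
Both are martingale sums. The increment at $t\in(i,x)$ occupies only row $i$ and has norm at most $2$.

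Every probability vector $o$ satisfies $oo^\top\preceq\operatorname{diag}(o)$, and the multipliers $\phi_l,\kappa_l$ are deterministic with modulus at most one. So Lemma 4(b) applies with
$$P_t=w^\theta_t\mu_{ix}\mathbf e_i\mathbf e_i^\top,\qquad Q_t=w^\theta_t\mu_{ix}\operatorname{diag}(p_{ix}),\qquad r=r_\theta,$$
where $Q_t$ acts on the coordinates $(x,\cdot)$ and $\theta=\circ$ for $\Gamma_l$. By (S1),
$$\|\Xi^\theta_lW_\theta\|\le\sqrt{20},\qquad\|\Gamma_lW_\circ\|\le\sqrt{20}.\tag{S2}$$
For $\theta\in\Theta$, apply the same lemma to $B^\theta-\bar B^\theta$, with $Q_t=w^\theta_t\mu_{ix}\mathbf e_x\mathbf e_x^\top$ and $r=n\theta(N+X)$. This gives
$$\|B^\theta-\bar B^\theta\|\le9\sqrt{\iota n\theta(N+X)}.\tag{S3}$$

*Failure probability.* Put $m=NTD$. There are at most $m$ levels, each with at most $2m$ scalar events and $5m$ matrix events. Including the coupling, the total failure probability is at most $9\beta_0m^3e^{-\iota}\le\delta$. We work on the complementary event through Section S.1.4 and in Section S.1.6.

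### S.1.2 Proof of Lemma 1

Drop the index $i$. For a policy $\pi$, let $V(s)\in[0,1]$ be its normalized value from $s$, and set $V(\top)=1$, $V(\bot)=0$. Write $(pV)(x)=\sum_yp_{xy}V(y)$. If $\omega(s,a)=\omega(s)\pi(a\mid s)$, the Bellman equation gives
$$\sum_s\omega(s)V(s)=\sum_x\omega(x)(pV)(x).$$

(a) Take $\pi=\pi_\omega$, multiply (1) by $V(s)$ and sum over $s$. We obtain
$$\sum_x\omega(x)(pV)(x)\le J(\pi)+\sum_x\omega(x)\{(\hat pV)(x)-\hat p_{x\top}\}.$$
Rearranging and using $0\le V\le1$ proves the claim.

(b) Let $\tilde p=\min\{p,\hat p\}$ entrywise. Let $\omega$ be the expected visit counts of $\pi$, started from $\nu$, under the substochastic kernel $(\tilde p_{xs})_{s\in\mathcal S}$. Comparing Neumann series gives $\omega\le d_\pi/(1-\gamma)$. The first condition in (1) holds with equality for $\tilde p$, so $\omega$ is a flow for $\hat p$. The calculation in (a), applied to $\tilde p$, becomes
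$$J(\pi)=\sum_x\omega(x)\{\tilde p_{x\top}+((p-\tilde p)V)(x)\}.$$
The expression in braces is at most $\hat p_{x\top}+\|\hat p_x-p_x\|_1$. ∎

### S.1.3 Proof of Theorem 1

**Step 1: Feasibility.** Every entry of $\Psi^\theta_l(q^*)-\Xi^\theta_l$ has modulus at most $n/L$. Its operator norm is therefore at most $n\sqrt{ND}/L\le1$. Since $\|W_\theta\|\le1/2$, (S2) gives $\|\Psi^\theta_l(q^*)W_\theta\|\le\sqrt{20}+1/2<5$. This proves (a).

**Step 2: A test inequality.** Suppose $\|MW_\theta\|\le6$ and $F_{iz}=u_i^\top h_z$, with $\|u_i\|\le1$ and $\|h_{xy}\|^2\le\sigma_x$ for all $y$. Since $\sum_y\hat V^\theta_{xy}=\sum_iB^\theta_{ix}$,
$$|\langle M,F\rangle|\le6\|FW_\theta^{-1}\|_*\le6\Big\{\iota N\sum_x\sigma_x\Big(\sum_iB^\theta_{ix}+\frac{r_\theta D}X\Big)\Big\}^{1/2}.$$
Use $\sum_{i,x}B^\circ_{ix}\le2Nn$ and the column bound in Lemma 3. The result is
$$|\langle M,F\rangle|\lesssim
\begin{cases}Nn\alpha_0\sqrt K,&\theta=\circ,\ \sigma_x\equiv K,\\[2pt]
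Nn\alpha_0\sqrt{\theta\sum_x\sigma_x},&\theta\in\Theta.\end{cases}\tag{S4}$$

**Step 3: Error on the selected observations.** Fix $q\in\Omega$ and weights $\lambda_k(x)\ge0$. Write
$$\lambda(x)=(\lambda_k(x))_{k\le K},\qquad\lambda_{ix}=\lambda_{g(i)}(x),\qquad\|\lambda\|^2=\sum_{k,x}\lambda_k(x)^2.$$
With $\operatorname{sgn}(0)=1$, every $v\in\mathcal V$ satisfies
$$|p_{iz}-v|=\operatorname{sgn}(v^*_{iz}-v)\,(p_{iz}-v).$$
Expand the sign by Lemma 2, and write $p_{iz}-v=\{O_t(y)-v\}-\{O_t(y)-p_{iz}\}$. This gives the identity
$$\sum_{i,x}\lambda_{ix}B^\theta_{ix}\operatorname{err}_q(i,x)=\sum_{l\in\mathcal L}c_l\big\{\langle\Psi^\theta_l(q),F_l\rangle-\langle\Xi^\theta_{-l},F'_l\rangle\big\},\tag{S5}$$
where $(F_l)_{iz}=\lambda_{ix}\phi_l(v^*_{iz})$ and $(F'_l)_{iz}=\lambda_{ix}\Phi_l(q)_{iz}$.

The matrix $F_l$ factors with row vectors $\mathbf e_{g(i)}$ and $\sigma_x=\|\lambda(x)\|^2$. If $u_i,h_z$ are the vectors in (K2), then $F'_l$ factors through $u_i\otimes\mathbf e_{g(i)}$ and $h_z\otimes\lambda(x)$, with $\sigma_x=K\|\lambda(x)\|^2$. When $\lambda\equiv1$, we have $F'_l=\Phi_l(q)$, and both matrices factor with $\sigma_x=K$.

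By (3), (S2), (S4) and $\sum_l|c_l|\le\iota$,
$$\sum_{i,x}B^\circ_{ix}\operatorname{err}_q(i,x)\lesssim\iota Nn\alpha_0\sqrt K,\tag{S6}$$
$$\sum_{i,x}\lambda_{ix}B^\theta_{ix}\operatorname{err}_q(i,x)\lesssim\iota Nn\alpha_0\sqrt{K\theta}\,\|\lambda\|,\qquad\theta\in\Theta.\tag{S7}$$

**Step 4: Error under the behavior laws.** Define the one-sided error
$$f_q(i,x)=\sum_y\mathbb E_{v\sim q_{ixy}}(p_{ixy}-v)_+\le1.$$
Since $|v-p|=2(p-v)_++v-p$, condition (K1) gives
$$f_q\le\operatorname{err}_q\le2f_q.\tag{S8}$$
Set $\Phi_0(q)\equiv1$, which also satisfies (K2). By Lemma 2,
$$f_q(i,x)=\frac12\sum_{l\in\mathcal L\cup\{0\}}c_l\sum_yp_{ixy}\,\kappa_l(p_{ixy})\,\Phi_l(q)_{ixy}.\tag{S9}$$
Therefore
$$\sum_{i,x}(B^\circ_{ix}-n\mu_{ix})f_q(i,x)=\frac12\sum_lc_l\langle\Gamma_l,\Phi_l(q)\rangle.$$
By (S2) and (S4), the right side is $O(\iota Nn\alpha_0\sqrt K)$ in modulus. Combining this with (S6), (S8) and $\bar d^i(x)\le2\mu_{ix}$ proves (b).

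**Step 5: Error at one level.** Fix $\theta\in\Theta$, and suppose $\lambda_{ix}=0$ whenever $\mu_{ix}<\theta$. Let $F$ be the nonnegative $N\times X$ matrix $F_{ix}=\lambda_{ix}f_q(i,x)$.

Write $p^k$ for the model of group $k$. In (S9), the matrix multiplying $c_l/2$ in $F$ factors through the vectors
$$u_i\otimes\mathbf e_{g(i)}\qquad\text{and}\qquad\sum_k\lambda_k(x)\Big\{\sum_yp^k_{xy}\kappa_l(p^k_{xy})h_{xy}\Big\}\otimes\mathbf e_k.$$
Each vector in braces has norm at most $\sqrt K$, because $\sum_yp^k_{xy}=1$. Hence $\|F\|_*\le\iota\sqrt{KN}\|\lambda\|$.

Let $U^\theta_{ix}=\theta\sum_{t\in(i,x)}(1-w^\theta_t)$. On the support of $F$, each trial satisfies $w^\theta_t\mu_{ix}+\theta(1-w^\theta_t)\ge\theta$. Thus $\bar B^\theta+U^\theta\ge n\theta$ there. By (S3) and Lemma 3,
$$n\theta\sum_{i,x}F_{ix}\le\langle\bar B^\theta+U^\theta,F\rangle\le2\langle B^\theta,F\rangle+15\sqrt{\iota n\theta(N+X)}\,\|F\|_*.$$
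By (S7) and (S8), both terms on the right are $O(\iota Nn\alpha_0\sqrt{K\theta}\|\lambda\|)$. Consequently
$$\frac1N\sum_{i,x}\lambda_{ix}\operatorname{err}_q(i,x)\lesssim\iota\alpha_0\sqrt{K/\theta}\,\|\lambda\|.\tag{S10}$$

**Step 6: Summing the levels.** Let $C=C_{\rm ind}(\pi)<\infty$. For each nonempty group put $\underline\mu_k(x)=\min_{i\in\mathcal G_k}\mu_{ix}$, so that $d^k\le2C\underline\mu_k$. Define
$$\lambda^\theta_k(x)=d^k(x)\,1\{\theta\le\underline\mu_k(x)<2\theta\},$$
and set $\lambda^\theta_k=0$ for empty groups.

Then $\lambda^\theta_k\le4C\theta$, and so $\sum_{\theta\in\Theta}\|\lambda^\theta\|^2/\theta\le4CK$. Since $|\Theta|\le\iota$, (S10) and Cauchy–Schwarz bound the total contribution of these levels by $O(\iota^{3/2}\alpha_0K\sqrt C)$.

The remaining pairs have $\underline\mu_k(x)<\theta_0$. Their $d^k$-mass is at most
$$\min\{1,2C\theta_0X\}\le\sqrt{8C\iota/n}\lesssim\sqrt C\,\alpha_0.$$
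Since $\operatorname{err}_q\le2$, this proves (c). ∎

### S.1.4 Proof of Theorem 2

The running time was established in Section 5. Fix a comparator and put
$$\mathcal E=\max_{q\in\Omega}\frac1N\sum_{i,x}d^{g(i)}(x)\operatorname{err}_q(i,x).$$

Because $v^*\le p$, we have $\operatorname{pen}_{q^*}(i,x)\ge\sum_y(\hat p_{ixy}-p_{ixy})_+$. Since $q^*\in\Omega$, Lemma 1(a) gives $J(\hat\pi)\ge\underline J(\hat\omega)$.

Next, $\|\hat p_{ix}-p_{ix}\|_1\le\operatorname{err}_{\hat q}(i,x)$ by Jensen's inequality. Hence $\operatorname{pen}_q\le\operatorname{err}_q+\operatorname{err}_{\hat q}$. The flows of Lemma 1(b) therefore satisfy $\underline J(\omega)\ge J(\pi)-3\mathcal E/(1-\gamma)$. Near-optimality of $\hat\omega$ yields
$$J(\pi)-J(\hat\pi)\le\frac{3\mathcal E}{1-\gamma}+\frac1{NT}.\tag{S11}$$
Parts (b) and (c) of Theorem 1 give $\mathcal E\lesssim\min\{C\sqrt K,K\sqrt C\}\alpha$. Finally, $1/(NT)\le\alpha$. ∎

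### S.1.5 Proof of Theorem 3

Let $\mathcal S=\{0,1\}^h$ and $\mathcal A=\{-1,0,1\}$. Under every action, the state drops its first bit and appends a fair bit. Then $b=2$ and $D=12\cdot2^h$. Take $\nu$ and the initial data law to be uniform. The state is uniform at all times and $\beta(j)=0$ for $j>h$, so Assumption 2 holds.

Every individual takes each of the actions $\pm1$ with probability $1/C$, and takes $0$ otherwise. Action $0$ pays nothing. Action $a=\pm1$ pays a Bernoulli reward with mean $1/2+\varepsilon a\sigma_{is}$, where $\sigma_{is}\in\{\pm1\}$ and $\varepsilon\le1/4$. Thus $C_{\rm ind}(\pi_*)=C$, and the regret is at least
$$\frac{2\varepsilon}{N2^h}\sum_{i,s}\{1-\hat\pi^i(\sigma_{is}\mid s)\}.$$
The Kullback–Leibler divergence between the two reward laws is at most $16\varepsilon^2$. Consider two priors.

1. Take $\sigma_{is}=\sigma_i$ with independent fair signs. There are at most two groups. Flipping one sign changes the data law by divergence at most $32\varepsilon^2T/C$.
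2. Fix a known partition into $K$ groups of size at most $\lceil N/K\rceil$, and take $\sigma_{is}=\sigma_{g(i)s}$ with independent fair signs. Flipping one sign changes the data law by divergence at most $32\varepsilon^2\lceil N/K\rceil T/(C2^h)$.

In each case choose the largest $\varepsilon\le1/4$ for which this bound is at most $1/2$. By Pinsker's inequality, any rule then misses any given sign with probability at least $1/4$, even when told all the other signs. The Bayes regret is therefore at least $\varepsilon/2$. Taking the larger of the two values proves the theorem. ∎

### S.1.6 Proof of Theorem 4

Fix $q\in\Omega$ and a matrix $Z$ as in (K3). Put $E_i=\sum_x\bar d^i(x)\operatorname{err}_q(i,x)$. Let $\bar E_k$ and $\bar E$ be its averages over $\mathcal G_k$ and $[N]$. Let $\bar Z_{kk'}$ be the average of $Z$ over $\mathcal G_k\times\mathcal G_{k'}$.

**Step 1: $Z$ is small across groups.** By (K3) and the triangle inequality,
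$$Z_{ij}|p_{iz}-p_{jz}|\le\sum_v\min\{q_{iz}(v),q_{jz}(v)\}\,(|v-p_{iz}|+|v-p_{jz}|).$$
Sum over $y$, multiply by $\min\{\bar d^i(x),\bar d^j(x)\}$, and sum over $x$. Condition (5) gives $\Delta Z_{ij}\le E_i+E_j$ whenever $g(i)\ne g(j)$.

**Step 2: $Z$ is large within groups.** Test $KZ\succeq\mathbf 1\mathbf 1^\top$ on the vector $(1/n_{g(i)})_i$. This gives $\sum_{k,k'}\bar Z_{kk'}\ge K$, so
$$\sum_k(1-\bar Z_{kk})\le\sum_{k\ne k'}\bar Z_{kk'}\le\frac{2K}\Delta\sum_k\bar E_k.$$
All terms on the left are nonnegative. Hence
$$\sum_k\frac{n_k}N(1-\bar Z_{kk})\le\frac{2K\rho\bar E}\Delta.\tag{S12}$$

**Step 3: Transfer of the error.** Let $i,j\in\mathcal G_k$. The function $v\mapsto(p_{iz}-v)_+$ takes values in $[0,p_{iz}]$, and the total variation distance between $q_{iz}$ and $q_{jz}$ is at most $1-Z_{ij}$. Summing over $y$ gives $f_q(i,x)\le f_q(j,x)+1-Z_{ij}$. With $C=C_{\rm grp}(\pi)$,
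$$\frac1{n_k}\sum_{i\in\mathcal G_k}\sum_xd^k(x)f_q(i,x)\le\frac C{n_k^2}\sum_{i,j\in\mathcal G_k}\sum_x\bar d^j(x)f_q(i,x)\le C(\bar E_k+1-\bar Z_{kk}).$$

Average over groups with weights $n_k/N$. By (S8), (S12), $\Delta\le2$ and Theorem 1(b), we get $\mathcal E\lesssim C\rho K^{3/2}\alpha/\Delta$. Now apply (S11). ∎

### S.1.7 Proof of Theorem 5

We use two published results.

- Barbanchon (2004) gives a polynomial-time map from Boolean formulas to graphs under which the number of satisfying assignments equals the number of proper 3-colorings, counted up to permutation of the colors.
- Valiant and Vazirani (1986) show that $\mathsf{NP}=\mathsf{RP}$ if a randomized polynomial-time algorithm always rejects unsatisfiable formulas and accepts uniquely satisfiable ones with probability at least $1/2$.

**Step 1: The individuals.** Take a graph with at least one edge and exactly one 3-coloring up to permutation. Add a vertex adjacent to both ends of an edge. The coloring stays unique, and there is now a triangle $a_1,a_2,a_3$. Name the colors so that $a_k$ has color $k$. Every vertex has neighbors of both other colors, since otherwise it could be recolored.

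Let $m$ be the number of vertices, and pick any vertex $a_4$. For each of $a_1,\dots,a_4$, add $m$ copies adjacent to its neighbors in the $m$-vertex graph. Each copy is forced to have the color of its original.

The $N=5m$ vertices are the individuals, and $g$ is the unique coloring. Call the copies of $a_1,a_2,a_3$ *anchors*. Each group contains $m$ anchors and at most $3m$ individuals.

**Step 2: The MDPs.** There is an initial state $o$ and one state for each edge. An action is a pair $(k',s')\in[3]\times\mathcal S$. It announces color $k'$ and moves to $s'$. Thus $b=1$ and $D\lesssim N^4$.

In group $k$, the reward at $o$ is $1\{k'=k\}$. The reward at the edge $\{i,j\}$, with $i<j$, is $1\{k=g(i)\}$. Always playing $(k,o)$ is optimal and has value $1$. Any policy loses at least half of its probability of announcing a wrong color at $o$.

**Step 3: The data.** Each individual draws its actions independently of the state. A non-anchor announces $1$ and moves to a uniformly chosen edge incident to its own vertex. An anchor announces its own color. It moves to $o$ with probability $1/2$, and otherwise to a uniformly chosen incident edge. Each initial state has the same law as that individual's later states.

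The states are then independent over time, so $\beta(j)=0$ for $j\ge2$. An anchor of group $k$ gives mass $1/4$ to the pair $(o,(k,o))$. Hence $C_{\rm grp}(\pi_*)\le12$.

Because the coloring is proper, individual $i$ receives reward $1\{i<j\}$ at the edge $\{i,j\}$. Anchors receive reward $1$ at $o$. The data can therefore be simulated in polynomial time without knowing $g$.

**Step 4: Part (a).** Every individual visits all its incident edges, except with total probability at most $N^2e^{-T/(2N)}<0.01$. The learner reads off the graph and finds its unique coloring by exhaustive search. Classes 2 and 3 are those containing individuals who announce 2 and 3. The learner assigns the action $(k,o)$ to class $k$.

**Step 5: Part (b).** Suppose a polynomial-time learner has regret at most $1/30$ with probability at least $2/3$. The copies of $a_4$ form one fifth of the population. On that event, their average probability of announcing a wrong color at $o$ is at most $5\cdot2/30=1/3$. The color with the largest average probability is then $g(a_4)$.

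Repeat this with independent simulations, take a majority vote, and do so for every choice of $a_4$. This finds the coloring in polynomial time with probability at least $1/2$.

Given a formula, run this procedure with a polynomial time limit on its graph, and accept only if a proper coloring is found. Unsatisfiable formulas are always rejected, and uniquely satisfiable ones are accepted with probability at least $1/2$. Hence $\mathsf{NP}=\mathsf{RP}$. ∎

## S.2 Auxiliary Results and Proofs

The first lemma is the classical square-wave expansion that underlies the logarithmic bound for triangular truncation (Kwapień and Pełczyński, 1970).

**Lemma 2.** There are coefficients $c_l$, with $c_0=1$ and $\sum_{l\in\mathcal L\cup\{0\}}|c_l|\le\iota$, and functions $\kappa_l$ with $|\kappa_l|\le1$, such that for $v,v'\in\mathcal V$ and $p\in[0,1]$,
$$\operatorname{sgn}(v'-v)=\sum_{l\in\mathcal L}c_l\phi_l(v')\phi_l(-v),\qquad(p-v)_+=\frac p2\sum_{l\in\mathcal L\cup\{0\}}c_l\kappa_l(p)\phi_l(-v).$$

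*Proof.* Take the discrete Fourier transform of $\operatorname{sgn}$ on $\{-L,\dots,L-1\}$. The even coefficients vanish. The odd ones are $c_l=2/[L\{1-\phi_l(-1/L)\}]$, so
$$|c_l|=\frac1{L|\sin(\pi l/2L)|}\le\frac1{|l|}.$$
This proves the first identity. After setting $c_0=1$, the sum of the moduli is at most $3+\log L\le\iota$.

For the second identity, write
$$(p-v)_+=\frac12\int_0^p\{1+\operatorname{sgn}(\lfloor u\rfloor_L-v)\}\,du.$$
Let $\kappa_l(p)$ be the average of $\phi_l(\lfloor u\rfloor_L)$ over $u\in[0,p]$, with $\kappa_l(0)=1$. ∎

The next lemma is deterministic. Spectral reweighting of observations also appears in Cheng and Ge (2018), who assume that every entry has a baseline sampling probability. Here the well-sampled entries form an unknown set.

**Lemma 3.** Let $\theta\in\Theta$, and suppose the traces in (2) are computed to accuracy $1/(nNX)$. Then
$$\sum_xB^\theta_{ix}\le4n\theta X,\qquad\sum_iB^\theta_{ix}\le3n\theta(N+X),\qquad\|B^\theta-U^\theta\|\le6\sqrt{\iota n\theta(N+X)}.$$

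*Proof.* We have $\|\xi_tM_t\|\le1/2$, and $e^{u-u^2}\le1+u$ for $|u|\le1/2$. The Golden–Thompson inequality gives
$$\operatorname{tr}e^{Y_t}\le\operatorname{tr}e^{Y_{t-1}}+\xi_t\operatorname{tr}(e^{Y_{t-1}}M_t).$$
By the choice of $w^\theta_t$, the last term is at most $1/(nNX)$. The final matrix $Y$ therefore satisfies $\operatorname{tr}e^Y\le2(N+X)+1\le e^\iota$. Thus $Y\preceq\iota I$.

The second block of $Y$ is the diagonal matrix $\sum_t(\xi_t/2-\xi_t^2/4)H_t^2$. The coefficient is $1/4$ when $\xi_t=1$ and is at least $-3\theta/4$ otherwise. Hence
$$\sum_xB^\theta_{ix}\le3n\theta X+4\iota,\qquad\sum_iB^\theta_{ix}\le3n\theta N+4\iota.$$
Since $4\iota\le n\theta X$, the first two claims follow. They imply $\sum_t\xi_t^2H_t^2\preceq5n\theta(N+X)I$.

The largest eigenvalue of $\sum_t\xi_tH_t$ is $\|B^\theta-U^\theta\|$. The first block of $Y$ bounds it by $\iota/\eta+5\eta n\theta(N+X)$, which is the third claim. ∎

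The last lemma collects two standard martingale bounds. Write $\mathbb E_t$ for expectation given the trials before $t$.

**Lemma 4.** (a) If $\chi_t\in[0,1]$ is adapted, then $\sum_t\mathbb E_t\chi_t\le2\sum_t\chi_t+2\iota$ with probability at least $1-e^{-\iota}$.

(b) Let $\Xi=\sum_t\Xi_t$ be a sum of complex $N\times D'$ martingale differences with $\|\Xi_t\|\le2$. Suppose $\mathbb E_t\Xi_t\Xi_t^*\preceq P_t$ and $\mathbb E_t\Xi_t^*\Xi_t\preceq Q_t$ for predictable $P_t,Q_t$. Fix $r\ge4\iota$. With probability at least $1-(N+D')e^{-\iota}$,
$$\sum_tP_t\preceq9rI\quad\text{implies}\quad\Xi^*\Xi\preceq10\iota\Big(\sum_tQ_t+rI\Big).$$

*Proof.* (a) Since $e^{-u}\le1-u/2$ on $[0,1]$, the process $\exp\{\sum(\mathbb E_t\chi_t/2-\chi_t)\}$ is a supermartingale. Apply Markov's inequality.

(b) Let $\eta=\sqrt{\iota/r}\le1/2$, and let $\mathcal H_t$ be the Hermitian matrix with off-diagonal blocks $\Xi_t,\Xi_t^*$ and zero diagonal blocks. From $e^u\le1+u+u^2$ on $[-1,1]$,
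$$\log\mathbb E_te^{\eta\mathcal H_t}\preceq\eta^2\operatorname{diag}(P_t,Q_t).$$
Lieb's concavity theorem gives $\mathbb E\operatorname{tr}e^{A+G}\le\operatorname{tr}e^{A+\log\mathbb Ee^G}$ for fixed Hermitian $A$ and random Hermitian $G$. As in Tropp (2011), it follows that
$$\operatorname{tr}\exp\Big\{\sum_t\big(\eta\mathcal H_t-\eta^2\operatorname{diag}(P_t,Q_t)\big)\Big\}$$
is a supermartingale with initial value $N+D'$. By Markov's inequality and $\iota/\eta=\eta r$, with the stated probability,
$$\sum_t\mathcal H_t\preceq\eta\operatorname{diag}\Big(\sum_tP_t+rI,\ \sum_tQ_t+rI\Big).$$
If $\sum_tP_t\preceq9rI$, the first block on the right is at most $10\eta rI$. Taking a Schur complement gives $\Xi^*\Xi\preceq10\eta^2r(\sum_tQ_t+rI)$, and $\eta^2r=\iota$. ∎
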